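# Orthogonal Matching Pursuit for Subspace Clustering: Connectivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given data on a union of subspaces, sparse subspace clustering by orthogonal matching pursuit represents each point by $k$ others and partitions the resulting graph. Known conditions exclude edges between different subspaces. Exact clustering also needs the graph inside each subspace to be connected, and those conditions do not provide this. We settle the connectivity problem for $n$ random points in a subspace of dimension $d$. If $k\ge3$ and $d\ge4$, the graph is connected with probability $1-O(n^{-c})$ for an absolute $c>0$. The bound is uniform in $d$ and $k$, and holds for every sampling density bounded above and below. Both thresholds are sharp: in fixed dimension, two iterations give a disconnected graph with probability tending to one, and for $d=k=3$ the probability of disconnection stays bounded away from zero. We deduce exact clustering guarantees that require no post-processing.

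## 1. Introduction

Many data sets in vision and signal processing are well described by a union of low-dimensional subspaces. For example, the feature trajectories of one rigid object in a video span a subspace of dimension at most four, so separating moving objects amounts to separating subspaces. Sparse subspace clustering (SSC) [7] writes each point as a sparse combination of the others, joins it to the points it uses, and partitions the resulting graph. The representation is computed by basis pursuit (BP) or, on large data sets, by orthogonal matching pursuit (OMP) [6, 15].

The components of this graph are the true clusters exactly when two properties hold. The representations must be *subspace-preserving*, so that no edge joins different subspaces. The points of each subspace must also induce a *connected* graph.

### 1.1. Motivation

The first property is well understood for BP [7, 11, 12] and for OMP [6, 11, 13, 15]. The second is known as the graph connectivity problem [9, 14]. For OMP, concern about weak connectivity has prompted modifications of the algorithm [4]. To our knowledge, it has not been decided whether the unmodified algorithm gives a connected graph, even on noiseless uniform samples. The difficulty is dependence: each choice of OMP determines its next residual, and the same points serve as both signals and atoms.

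### 1.2. Problems studied

Let $\mu$ be the uniform probability measure on $\mathbb S^{d-1}$. Let $x_1,\dots,x_n$ be independent samples from a distribution whose density with respect to $\mu$ lies in $[1/K,K]$. The case $K=1$ is the semi-random model of [12] restricted to one subspace. Write $\operatorname{res}(x;z_1,\dots,z_t)$ for the normalized projection of $x$ onto $\{z_1,\dots,z_t\}^\perp$.

**Definition 1.1 (OMP graph).** Let $1\le k\le\min(d,n-1)$. The *residual points* $v_t(i)$ and *picks* $j_t(i)$ of vertex $i$ are
$$
v_t(i)=\operatorname{res}(x_i;x_{j_1(i)},\dots,x_{j_{t-1}(i)}),\qquad j_t(i)=\arg\max_{j\ne i}|\langle x_j,v_t(i)\rangle|,\qquad 1\le t\le k,
$$
with $v_1(i)=x_i$. The graph $G_k$ has the edges $i\to j_t(i)$. Connectivity and components refer to the underlying undirected graph.

Almost surely there are no ties, the $k$ picks are distinct, and their least-squares coefficients are nonzero. Thus $G_k$ is the support of the affinity matrix of SSC-OMP. Taking $k=d$ runs OMP until the residual vanishes. Note that $G_k\subseteq G_{k+1}$.

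**Problem 1.2 (connectivity problem).** For which $d$ and $k$ is $G_k$ connected with probability tending to one?

**Problem 1.3 (exact clustering problem).** For data on several subspaces, when are the components of the OMP graph the true clusters?

### 1.3. Paper contributions

- **A sufficient condition.** Three iterations give connectivity in every dimension $d\ge4$, with no relation required between $n$ and $d$.
- **Necessity.** Neither threshold can be lowered.
- **Exact clustering.** For fixed disjoint subspaces, we characterize when SSC-OMP is asymptotically exact.

The starting point is the residual condition of Robinson, Vidal and You [11]; see also [15]. They run OMP on a subdictionary and observe that further atoms leave the run unchanged exactly when they avoid certain caps around its residual points. In their work the subdictionary consists of all points in one subspace. We apply the observation to subsets of a single subspace, both to explore the graph and to insert points into it.

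The closest work on connectivity concerns other algorithms. Nasihatkon and Hartley [9] proved that the BP graph is connected for points in general position when $d\le3$, and gave counterexamples in higher dimension. Wang, Wang and Singh [14] obtain exact clustering by merging components afterwards. Exact clustering is also known for thresholding [8] and for a different greedy method [10]. For OMP, Tschannen and Bölcskei [13] bound from below the number of correct edges at each vertex, which does not imply connectivity. Our merging argument adapts an idea from uniqueness proofs in percolation [1, 3]: two large clusters would force more pivotal configurations than the graph can contain.

### 1.4. Major results

The following statement collects Theorems 4.1 and 4.4.

**Theorem 1.4.**

1. *(Connectivity)* There is a constant $C_K$, depending only on $K$, such that for all $d\ge4$ and $3\le k\le\min(d,n-1)$,
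$$
\mathbb P(G_k\text{ is disconnected})\le C_K\,n^{-1/500}.
$$
2. *(Disconnection)* Let $K=1$ and fix $d\ge2$. If $k\le2$, then $\mathbb P(G_k\text{ is connected})\to0$ as $n\to\infty$. If $d=k=3$, then $\limsup_n\mathbb P(G_k\text{ is connected})<1$.

The thresholds have a geometric interpretation. In fixed dimension, the first pick is the nearest neighbor. The next residual point is almost orthogonal to the signal, so the second pick lies far away, in a direction set by the small displacement between the two neighbors. Each later pick is another long jump. With three picks there are two jumps per vertex, and neighborhoods branch. Three close pairs at mutually orthogonal locations can still select only one another. Such traps occur with nonvanishing probability when $d=3$ and disappear when $d\ge4$.

We have not optimized the exponent or the constant, and the bound is informative only for very large $n$.

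### 1.5. Paper outline

Section 2 gathers facts about caps and residual points. Section 3 shows that every vertex quickly reaches many others. Section 4 proves Theorem 1.4, Section 5 treats several subspaces, and Section 6 lists remaining questions.

## 2. Background Material

### 2.1. Geometry of the sphere

Let $\angle(x,y)=\arccos|\langle x,y\rangle|$, which is a metric once antipodal points are identified. All distances refer to this metric. The *cap* of radius $r$ about $v$ is $B(v,r)=\{x:\angle(x,v)\le r\}$. Throughout,
$$
\varepsilon=1/500,\qquad L=\log^2n,\qquad p=L/n,
$$
and $\theta$ is the radius of a cap of measure $p$. For fixed $d$ we have $p\asymp\theta^{d-1}$. We always take $n$ large. Implied constants and thresholds on $n$ depend only on $K$, and also on $d$ where $d$ is declared fixed.

The next lemma is proved in the appendix.

**Lemma 2.1.** Let $d\ge4$.

1. Draw $y$ from $\mu$, and then draw $\xi_1,\xi_2$ independently and uniformly from the unit sphere of $y^\perp$. The density $\kappa$ of $(\xi_1,\xi_2)$ with respect to $\mu\otimes\mu$ satisfies $\kappa\ge2/3$ and $\int\kappa(v,w)^2\,d\mu(w)\le2$ for every $v$.
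2. Let $d\ge6$, and let $v$ be uniform on the unit sphere of a subspace of codimension at most two. Then $\mathbb P(\angle(v,z)\le\theta)\le2p^{1-2/(d-3)}$ for every unit vector $z$.

For a set $E$, let $F_E(y)$ be the fraction of the unit sphere of $y^\perp$ that lies in $E$. Part 1 and the Cauchy–Schwarz inequality give
$$
\int F_E^2\,d\mu=\mathbb P(\xi_1,\xi_2\in E)\le\sqrt2\,\mu(E)^{3/2},\qquad \mathbb P(\angle(\xi_1,\xi_2)\le\theta)\le\sqrt{2p}. \tag{2.1}
$$

### 2.2. Residual points of OMP

We use the residual condition of [11] in the following form.

**Lemma 2.2 (residual condition).** Let $i\in I\subseteq\{1,\dots,n\}$. If the first $t$ picks of $i$ lie in $I$, then OMP on the points indexed by $I$ makes the same first $t$ picks for $i$.

*Proof.* Equal earlier picks give equal residual points. A maximizer over all indices that lies in $I$ is also the maximizer over $I$. Induct on $t$. ∎

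The probabilistic counterpart is a standard stopping-set property; compare [16]. Suppose we reveal one sample point and then make a sequence of *queries*. A query is a unit vector $v$ determined by what has been revealed. It returns the index and position of the unrevealed point $z$ closest to $v$, and its *empty cap* is $B(v,\angle(v,z))$.

**Lemma 2.3 (conditional law).** Given the outcome of the queries so far, the unrevealed points are independent. Each has the sampling distribution conditioned to avoid the empty caps.

*Proof.* The revealed indices and positions determine the queries and their caps. Up to null sets, a feasible outcome occurs exactly when every other point avoids these caps. This is a product event. ∎

Let $\mathcal E$ be the event that $\angle(x_{j_t(i)},v_t(i))\le\theta$ for all $i$ and all $t\le3$. There are at most $3n^3$ possible residual points at these steps, and each is independent of at least $n-3$ sample points. Hence
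$$
\mathbb P(\mathcal E^c)\le3n^3(1-p/K)^{n-3}\le n^{-1}. \tag{2.2}
$$

## 3. Growth of Neighborhoods

Say that a directed graph on $n$ vertices *spreads* if every vertex reaches at least $n^{1-\varepsilon}$ vertices by directed paths of length at most $\lceil50\log n\rceil$.

**Theorem 3.1 (growth).** For all $n\ge n_0(K)$ and all $d\ge4$, the graph $G_3$ spreads with probability at least $1-n^{-1/20}$.

Put $d_0=3+400/\varepsilon$. Section 3.1 treats all $d\ge d_0$ at once, and Section 3.2 treats each fixed $d\ge4$. Only finitely many dimensions lie below $d_0$, so the two arguments together prove the theorem.

### 3.1. Growth in high dimension

We expose a set of points in random order. A vertex comes after its first $t$ picks with probability $1/(t+1)$, and its position is then constrained $t$ times. Three picks therefore impose on average
$$
\tfrac12+\tfrac13+\tfrac14=\tfrac{13}{12}
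$$
constraints per vertex. Choosing the set costs only the equivalent of one constraint per vertex.

*Proof of Theorem 3.1 for $d\ge d_0$.* Let $q=2Kp^{1-2/(d-3)}$, so that $q\le n^{-1+\varepsilon/100}$. Fix $4\le s\le n^{1-\varepsilon}$ and $A=\{1,\dots,s\}$. For $i\in A$, let $T_i$ be the largest $t\le3$ for which there are distinct $l_1,\dots,l_t<i$ with
$$
\angle\big(x_{l_u},\operatorname{res}(x_i;x_{l_1},\dots,x_{l_{u-1}})\big)\le\theta\qquad(1\le u\le t). \tag{3.1}
$$

Fix the earlier points and the indices $l_u$, and suppose first that $x_i$ is uniform. The $u$th residual in (3.1) is uniform on the sphere of a subspace of codimension $u-1$. It is independent of the projection of $x_i$ onto $\operatorname{span}(x_{l_1},\dots,x_{l_{u-1}})$, and this projection determines whether the earlier conditions hold. Lemma 2.1(2), the density bound and a union bound over the indices give
$$
\mathbb P(T_i\ge t\mid x_1,\dots,x_{i-1})\le(sq)^t.
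$$
Since $sq\le1$, summing over the possible values of $(T_1,\dots,T_s)$ yields
$$
\mathbb P\Big(\sum_iT_i\ge1.04s\Big)\le4^s(sq)^{1.04s}. \tag{3.2}
$$

Let $H_A$ be the event that $\mathcal E$ holds and at least $0.98s$ vertices of $A$ have all three picks in $A$. This event is invariant under reordering $x_1,\dots,x_s$. On $H_A$, the average of $\sum_iT_i$ over all orders is at least $0.98\cdot\frac{13}{12}s\ge1.06s$. The sum never exceeds $3s$, so it is at least $1.04s$ for at least one percent of the orders. By exchangeability, $\mathbb P(H_A)$ is at most $100$ times the bound (3.2).

The probability that $H_A$ occurs for some set of size between $4$ and $n^{1-\varepsilon}$ is therefore at most
$$
100\sum_{4\le s\le n^{1-\varepsilon}}\Big(4e\,(s/n)^{0.04}\,n^{0.0104\varepsilon}\Big)^s.
$$
The base is at most $n^{-0.019}$ for $s\le\sqrt n$, and at most $1/2$ for the remaining $s$. The sum is thus $O(n^{-0.076})$.

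Suppose that $\mathcal E$ holds and no such $H_A$ occurs. Let $A_g$ be the set reached from a given vertex in at most $g$ steps. Every vertex of $A_g$ has its picks in $A_{g+1}$. Hence $|A_g|<0.98|A_{g+1}|$ whenever $|A_{g+1}|\le n^{1-\varepsilon}$. As $0.98^{-50\log n}\ge n$, the graph spreads. ∎

### 3.2. Growth in fixed dimension

In low dimension, the loss in Lemma 2.1(2) is too large for the preceding count. We follow the two long jumps directly.

*Proof of Theorem 3.1 for fixed $d\ge4$.* Reveal a root vertex and declare it a *site*. Sites are processed in order of creation, one per round. The round for a site $x$ is as follows.

1. Query $x$, obtaining $z$.
2. Put $v_2=\operatorname{res}(x;z)$. If $v_2$ is within $4\theta$ of a site, the round *fails* and ends. Otherwise query $v_2$ and declare the answer $z_2$ a site.
3. Put $v_3=\operatorname{res}(x;z,z_2)$. If $v_3$ is within $4\theta$ of a site, the round fails. Otherwise query $v_3$ and declare the answer a site.

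We perform $M=\lceil n^{1-\varepsilon}\rceil$ rounds, unless the unprocessed sites run out. We abandon the search if an answer is farther than $\theta$ from its query.

Sites are more than $3\theta$ apart, and every other revealed point is within $\theta$ of the site whose round revealed it. Thus no revealed point other than $x$ is within $\theta$ of a query when it is made. On $\mathcal E$, the search is therefore never abandoned, and its answers are the true picks of $x$.

*The probability that a round fails.* The empty caps have total sampling probability at most $3KMp\le1/2$. By Lemma 2.3, the conditional law of the answer to a query $v$, restricted to $B(v,\theta)$, is at most $2KL$ times the uniform law on that cap.

Write $z=\pm(x\cos\phi+\xi\sin\phi)$, where $\xi\perp x$ is a unit vector and $\phi\le\theta$. Then
$$
v_2=x\sin\phi-\xi\cos\phi,\qquad \angle(v_2,\xi)=\phi. \tag{3.3}
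$$
Next write $z_2=av_2+bz+c\eta$, where $\eta$ is a unit vector orthogonal to $x$ and $\xi$. Here $|a|\ge\cos\theta$ and $|c|\le\sin\theta$. The vector $v_3$ is proportional to $cv_2-a\eta$, so $\angle(v_3,\eta)\le\theta$. If $z$ and $z_2$ were uniform on their caps, each of $\xi$ and $\eta$ would be uniform on the sphere of $x^\perp$.

Let $E$ be the $5\theta$-neighborhood of the sites present at the start of the round. Since $v_3\perp z_2$, failure forces $\xi\in E$ or $\eta\in E$. Consequently,
$$
\mathbb P(\text{the round fails}\mid\text{past})\le6K^2L^2F_E(x). \tag{3.4}
$$
The first round cannot fail, because $v_2$ and $v_3$ are at distance at least $\pi/2-\theta$ from the root.

*Early rounds.* Put $m_1=100/\varepsilon$. During the first $m_1$ rounds, $F_E(x)=O(\theta^{d-2})$. The probability of two failures among them is
$$
O(L^4\theta^{2(d-2)})=O(L^4p^{4/3}),
$$
where we used $d\ge4$.

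*Later rounds.* Put $\gamma=n^{-\varepsilon/5}$, and call a round *crowded* if $F_E(x)>\gamma$. For $m\le M$, let $E'$ be the $6\theta$-neighborhood of all sites present after $m$ rounds. Then $\mu(E')=O(mp)$.

If the round for $x$ is crowded and is among the first $m$, then $F_{E'}>\gamma$ on $B(x,\theta)$. Indeed, a rotation through an angle at most $\theta$ carries $E$ into $E'$. These caps are disjoint and have measure $p$. By (2.1), the number of crowded rounds among the first $m$ is at most
$$
\frac{\sqrt2\,\mu(E')^{3/2}}{p\gamma^2}=O\big(m\,L^{1/2}n^{-\varepsilon/10}\big)\le\frac m8.
$$
By (3.4), an uncrowded round fails with conditional probability at most $n^{-\varepsilon/6}$. The probability of at least $m/8$ such failures in the first $m$ rounds is at most $2^mn^{-\varepsilon m/48}$. Its sum over $m>m_1$ is $O(n^{-2})$.

*Conclusion.* Take a union bound over the root and use (2.2). With probability $1-n^{-1/3+o(1)}$, no search is abandoned, and each has at most $\max(1,m/4)$ failures in its first $m$ rounds, for every $m$.

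The first round succeeds and each successful round creates two sites. Hence there are at least $3m/2$ sites after $m$ rounds. The sites never run out, and their total number grows by a factor at least $3/2$ per generation until it exceeds $M$. The graph therefore spreads. ∎

## 4. Connectivity Conditions

### 4.1. A sufficient condition

**Theorem 4.1 (connectivity).** If $d\ge4$ and $3\le k\le\min(d,n-1)$, then $\mathbb P(G_k\text{ is disconnected})\le C_Kn^{-\varepsilon}$.

It suffices to treat $k=3$ and large $n$. Theorem 3.1 excludes small components, but it allows several large ones. We show that three inserted points could join two large components in many ways, while a graph that spreads contains few triples with this role.

Let $G^+$ be the three-step graph on $n+3$ sample points. Let $\theta_1<\theta$ be the radius of a cap of measure $p_1=n^{-1-7\varepsilon}$.

**Definition 4.2 (bridge).** An ordered triple $(a,b,c)$ of distinct vertices is a *bridge* if both of the following hold.

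1. The only other sample points in $B(x_a,\theta_1)$ are $x_b$ and $x_c$, and $j_1(b)=j_1(c)=a$.
2. Let $G'$ be the three-step graph recomputed without the triple. There are sets $S,T$, each of size at least $n^{1-\varepsilon}$, that lie in two different components of $G'$ but in one component of $G^+$.

**Lemma 4.3.** The number $R$ of bridges satisfies $\mathbb ER=O(n^{19/20})$.

*Proof.* By condition 1, the vertex $a$ determines the triple up to the order of $b,c$, and either of $b,c$ determines $a$. Thus $R\le2(n+3)$, and each vertex belongs to at most four bridges. Say that a vertex *touches* a bridge if it or one of its picks belongs to that bridge. Each vertex touches at most sixteen bridges.

Suppose that $G^+$ spreads, and put $\rho=\lceil50\log(n+3)\rceil$. Vertices spaced $2\rho+1$ apart on a shortest undirected path have disjoint balls of radius $\rho$, each of size at least $n^{1-\varepsilon}$. Every shortest path therefore has $O(n^\varepsilon\log n)$ vertices. Fix one shortest path for each connected pair.

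Consider a bridge with sets $S,T$. By Lemma 2.2, a vertex that does not touch it has the same picks in $G^+$ and $G'$. Every path from $S$ to $T$ in $G^+$ must then contain a vertex touching the bridge. Double counting gives
$$
R\,n^{2-2\varepsilon}\le16(n+3)^2\cdot O(n^\varepsilon\log n),
$$
so $R\le n^{4\varepsilon}$. By Theorem 3.1, $\mathbb ER\le n^{4\varepsilon}+2(n+3)^{19/20}$. ∎

*Proof of Theorem 4.1.* Let $V_i$ be the set of unit vectors whose closest point among $x_1,\dots,x_n$ is $x_i$, and put $V_S=\bigcup_{i\in S}V_i$. We first show that large sets have large Voronoi regions.

Let $\theta_2$ be the radius of a cap of measure $p_2=n^{-1-2\varepsilon}$, and set
$$
Z=\sum_i\mu\big(B(x_i,\theta_2)\setminus V_i\big).
$$
If $v\in B(x_i,\theta_2)\setminus V_i$, then a second sample point lies in $B(v,\theta_2)$. Hence $\mathbb EZ\le Kn^2p_2^2=Kn^{-4\varepsilon}$. Moreover, $\mu(V_S)\ge|S|p_2-Z$ for every $S$.

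Let $\mathcal D$ be the event that $G_3$ is disconnected, $G_3$ spreads, and $Z\le n^{-3\varepsilon}/2$. Theorem 3.1 and Markov's inequality give
$$
\mathbb P(G_3\text{ is disconnected})\le\mathbb P(\mathcal D)+O(n^{-\varepsilon}). \tag{4.1}
$$
On $\mathcal D$, choose two components by a fixed rule. In each, choose a minimal nonempty set that no edge leaves. These sets $S,T$ are strongly connected, and they have size at least $n^{1-\varepsilon}$ because $G_3$ spreads. Thus $\mu(V_S),\mu(V_T)\ge n^{-3\varepsilon}/2$.

*Inserting a triple.* Independently of the sample, draw $y_0$ from $\mu$ and draw $y_1,y_2$ independently and uniformly from $B(y_0,\theta_1)$. Denote the joint law by $\mathbb P^*$. Write
$$
y_m=t_my_0+\sqrt{1-t_m^2}\,\xi_m\qquad(m=1,2).
$$
The pair $(\xi_1,\xi_2)$ has the law in Lemma 2.1(1). The variables $t_1,t_2$ are symmetric and independent of each other and of this pair. Let $\mathcal A$ be the event that $\mathcal D$ holds and
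$$
\xi_1\in V_S,\qquad \xi_2\in V_T,\qquad t_1t_2\langle\xi_1,\xi_2\rangle\le0.
$$
Since $\kappa\ge2/3$, we have $\mathbb P^*(\mathcal A)\ge n^{-6\varepsilon}\,\mathbb P(\mathcal D)/12$.

Let $\mathcal B$ be the event that all of the following hold:

- no $x_i$ is within $\theta_1$ of $y_0$, $y_1$ or $y_2$;
- $\angle(\xi_1,\xi_2)>\theta$;
- each of $B(\xi_1,\theta)$ and $B(\xi_2,\theta)$ contains some $x_i$.

By (2.1),
$$
\mathbb P^*(\mathcal B^c)\le3Knp_1+\sqrt{2p}+2e^{-L/K}=O(n^{-7\varepsilon}).
$$

*The triple is a bridge on $\mathcal A\cap\mathcal B$.* The sign condition gives
$$
|\langle y_1,y_2\rangle|\le\max\big(|t_1t_2|,|\langle\xi_1,\xi_2\rangle|\big)<\min(|t_1|,|t_2|).
$$
So both $y_1$ and $y_2$ pick $y_0$ first, and condition 1 holds. The second residual point of $y_1$ is $\xi_1$. It is orthogonal to $y_0$ and farther than $\theta$ from $y_2$. The second pick of $y_1$ is therefore the original sample point closest to $\xi_1$, which is a vertex $z\in S$. Likewise, $y_2$ picks a vertex of $T$.

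The insertion may alter edges inside $S$, but it cannot detach $S$ from the triple. Given $i\in S$, follow a directed path of the original graph from $i$ to $z$. If the path survives, it joins $i$ to the triple through $z$. Otherwise consider the first vertex on it whose picks changed. By Lemma 2.2, this vertex now picks a point of the triple. The same reasoning applies to $T$, so condition 2 holds.

*Counting.* By exchangeability of the $n+3$ points and the lower bound on their density,
$$
\mathbb ER\ge n^3K^{-3}p_1^2\,\mathbb P^*(\mathcal A\cap\mathcal B)\ge K^{-3}n^{1-14\varepsilon}\Big(\tfrac1{12}n^{-6\varepsilon}\,\mathbb P(\mathcal D)-O(n^{-7\varepsilon})\Big).
$$
Lemma 4.3 now yields $\mathbb P(\mathcal D)=O(n^{20\varepsilon-1/20}+n^{-\varepsilon})=O(n^{-\varepsilon})$. Together with (4.1), this proves the theorem. ∎

### 4.2. Necessity of the condition

**Theorem 4.4 (disconnection).** Let $K=1$ and fix $d\ge2$. If $k\le2$, then $\mathbb P(G_k\text{ is disconnected})\to1$. If $d=k=3$, then $\liminf_n\mathbb P(G_k\text{ is disconnected})>0$.

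A set that no edge leaves need not be a component, since edges may enter it. We therefore surround a small closed set with guards that intercept incoming edges. We plant this configuration in the sample and compare the planted and original laws by a second moment calculation.

*Proof.* Since $G_1\subseteq G_2$, assume $k=2$ or $d=k=3$. Fix a small $r>0$ and put $\delta=rn^{-1/(d-1)}$, so that $\delta=o(\theta)$. Implied constants may depend on $d$ and $r$, while $C_d$ depends only on $d$.

Let $e_1,\dots,e_k$ be orthonormal, with indices taken modulo $k$. A *trap* consists of $k$ independent groups. Group $a$ contains the following points.

- A *core* point $c_a$, uniform on $B(e_a,\delta)$.
- A second core point $c_a'$, uniform among the points of $B(c_a,\delta)$ for which $\operatorname{res}(c_a';c_a)$ is within $2\delta$ of $e_{a+1}$.
- *Guards.* Fix a $\delta$-net of $\{x:\angle(x,e_a)=20\delta\}$ whose size depends only on $d$. Draw two independent uniform points from the cap of radius $\delta$ about each net point.

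The total number $m$ of trap points is a constant. Define a law $\mathbb Q$ by applying a uniformly random orthogonal transformation to a trap, placing it at a uniformly random ordered $m$-tuple of indices, and drawing the remaining *ordinary* points from $\mu$.

*The core is usually a component under $\mathbb Q$.* By rotational invariance, we may leave the trap unrotated. Consider three events.

- **(E1)** When OMP is run on the ordinary points alone, no residual point is within $13\delta$ of any $e_a$.
- **(E2)** Every cap of radius $\theta$ contains at least two ordinary points.
- **(E3)** If $d\ge3$, there are no distinct non-core points $x,z$ with $\angle(x,z)\le\theta$ such that both $z$ and $\operatorname{res}(x;z)$ are within $10\theta$ of $\{e_1,\dots,e_k\}$.

Each residual point in (E1) is uniform, so (E1) fails with probability at most $C_dr^{d-1}$. A union bound over a $\theta/2$-net shows that (E2) fails with probability $o(1)$. The non-core points are independent, and their densities sum to $O(n)$. The expected number of pairs violating (E3) is therefore $O(np\cdot np\,\theta^{d-2})=o(1)$.

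Assume all three events. Every non-core point is farther than $13\delta$ from each $e_a$, while the core points of group $a$ are within $2\delta$ of $e_a$. Each core point thus picks its partner first. By (3.3), its second residual point is within $3\delta$ of $e_{a+1}$, so it next picks a core point of that group. If $d=k=3$, the third residual point is orthogonal to both picks and hence within $3\delta$ of $e_{a+2}$. The third pick is again a core point. No edge leaves the core.

Now let $v$ be at distance $D>13\delta$ from $e_a$. Two guards lie within $|D-20\delta|+2\delta<D-2\delta$ of $v$. Such a residual point cannot select a core point of group $a$, even when the signal is one of these guards.

It remains to exclude a non-core point $x$ with a residual point $v_t$ within $13\delta$ of some $e_a$. Take $t$ minimal. Then $t\ge2$ and the earlier picks are non-core. Let $z$ be the first pick.

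If $d=2$, then $v_2\perp z$. Since $z$ is farther than $13\delta$ from both $e_1$ and $e_2$, so is $v_2$, a contradiction.

If $d\ge3$, then either $x$ is a guard or, by (E1) and Lemma 2.2, an earlier pick is a guard. By (E2), an earlier residual point is then within $2\theta$ of some $e_b$. Any two residual points of $x$ have inner product at most $\sin\theta$ in absolute value, because the later one is orthogonal to the pick made by the earlier one. Hence $b\ne a$. When $d=k=3$, it also follows that the remaining residual point is within $5\theta$ of the remaining basis vector. In all cases $v_1$ and $v_2$ are within $5\theta$ of $\{e_1,\dots,e_k\}$, and the pair $(x,z)$ violates (E3).

No edge enters the core, and so
$$
\mathbb Q(G_k\text{ is disconnected})\ge1-C_dr^{d-1}-o(1). \tag{4.2}
$$

*Comparison of the two laws.* Given $c_a$, the allowed set for $c_a'$ has measure of order $\delta^{d-1}\delta^{d-2}$. The density of the unrotated trap is thus $O(n^m\delta^{-k(d-2)})$. A random orthogonal transformation brings $e_1,e_2$ within $\delta$ of two prescribed points with probability $O(\delta^{d-1}\delta^{d-2})$. The density $h$ of the rotated trap therefore satisfies
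$$
h=O\big(n^{m-1}\delta^{-(k-1)(d-2)}\big). \tag{4.3}
$$

The likelihood ratio $Y=d\mathbb Q/d\mathbb P$ is the average of $h$ over all ordered $m$-tuples of distinct sample points, and $\mathbb E_{\mathbb P}Y^2=\mathbb E_{\mathbb Q}Y$. Tuples disjoint from the planted one contribute at most $1$ to the last expectation.

For the other tuples, condition on the planted points and fix one of the boundedly many patterns of overlap. Expose the tuple starting from a shared point, then the rest of its group, then the other groups in cyclic order. If $h>0$, each point after the first lies in a cap of radius $42\delta$ determined by its predecessors. This is because a group has diameter at most $42\delta$, and its core pair locates the next group to within $23\delta$. Each unshared point has at most $n$ possible indices and falls in its cap with probability $O(1/n)$. The expected number of overlapping tuples with $h>0$ is thus $O(1)$. By (4.3),
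$$
\mathbb E_{\mathbb P}Y^2\le1+O\Big(\frac1{n\,\delta^{(k-1)(d-2)}}\Big).
$$

This is $1+o(1)$ for $k=2$ and $O(1)$ for $d=k=3$. The Cauchy–Schwarz inequality gives
$$
\mathbb P(G_k\text{ is disconnected})\ge\frac{\mathbb Q(G_k\text{ is disconnected})^2}{\mathbb E_{\mathbb P}Y^2}.
$$
For $k=2$, apply (4.2), let $n\to\infty$, and then let $r\to0$. For $d=k=3$, fix $r$ with $C_3r^2\le1/2$. ∎

### 4.3. Comparison with BP and nearest neighbor graphs

In dimensions two and three, BP gives a connected graph for points in general position [9]. These are exactly the dimensions $d\ge2$ in which OMP, run to completion, fails with nonvanishing probability. The two algorithms share their universal geometric conditions for subspace preservation [11], yet they differ in connectivity.

OMP also differs from nearest neighbor selection. A planar nearest neighbor graph needs order $\log n$ neighbors per point to be connected [2]. Cooper and Frieze [5] showed that three suffice when the pairwise distances are independent. Theorem 4.1 shows that OMP attains the same number in every dimension $d\ge4$, despite the geometric dependence.

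## 5. Exact Subspace Clustering

Let $\mathcal S_1,\dots,\mathcal S_m$ be subspaces of dimensions $d_l\ge2$. From the unit sphere of $\mathcal S_l$, draw $n_l>\min(k,d_l)$ points as in Section 1.2. Run OMP on the pooled data for $k$ iterations, stopping earlier if the residual vanishes. Call the result *exact* if the components of its graph are the $m$ samples. In that case the cluster indicators span the null space of the graph Laplacian, so spectral clustering recovers them.

Let $\mathcal I$ be the event that the instance residual condition of [11] holds for every point. That is, each residual point computed within one subspace is closer to its pick than to any data point of another subspace. This is the event that the analyses of subspace preservation in [11, 13, 15] control.

**Theorem 5.1 (exact clustering).**

1. If $k\ge3$ and all $d_l\ge4$, the result is exact with probability at least $\mathbb P(\mathcal I)-C_K\sum_ln_l^{-1/500}$.
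2. Fix $k$ and subspaces with pairwise trivial intersections. Sample uniformly and let $\min_ln_l\to\infty$. The result is exact with probability tending to one if and only if $k\ge3$ and all $d_l\ge4$.

*Proof.* On $\mathcal I$, induction on the iteration shows that the pooled graph is the disjoint union of the graphs computed within the subspaces. Part 1 follows from Theorem 4.1.

For part 2, let $\varphi>0$ be the smallest principal angle between two of the subspaces. With probability tending to one, every cap of radius $\varphi/2$ in each subspace contains two of its sample points. Each residual point is then within $\varphi/2$ of its pick and at distance at least $\varphi$ from the other subspaces. This is the covering radius condition of [11], and it gives $\mathbb P(\mathcal I)\to1$. Now apply Theorems 4.1 and 4.4 in each subspace, with $\min(k,d_l)$ iterations. ∎

## 6. Conclusions and Future Work

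We determined when OMP connects a random sample from a subspace. Three iterations and four dimensions suffice, uniformly in the dimension, and neither number can be reduced. In this range, the residual condition for subspace preservation yields exact clustering with high probability.

Several questions remain. For $d=k=3$, we have not shown that the probability of connectivity converges or that it stays positive. We have also not bounded the spectral gap of the weighted graph, which would be needed to tolerate false edges. Finally, our data are noiseless. In fixed dimension the later residuals are very short, so even weak noise may change the thresholds.

## Appendix A. Proof of Lemma 2.1

For a uniform point of $\mathbb S^{d-1}$, the absolute value $u$ of one coordinate has density
$$
c_d(1-u^2)^{(d-3)/2}\ \text{ on }[0,1],\qquad c_d=\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.
$$
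The constants $c_d$ increase with $d$, and satisfy $c_d\le\sqrt d$ and $c_d/c_{d-2}=(d-2)/(d-3)$. Write $\mathbb E_d$ for expectation under this density.

For part 1, the law of $(\xi_1,\xi_2)$ is orthogonally invariant, so it is determined by the law of $\langle\xi_1,\xi_2\rangle$. The latter is the law of one coordinate in dimension $d-1$. Hence
$$
\kappa(v,w)=\frac{c_{d-1}}{c_d}\big(1-\langle v,w\rangle^2\big)^{-1/2}.
$$
The lower bound follows from
$$
c_{d-1}/c_d=\mathbb E_{d-1}\sqrt{1-u^2}\ge\mathbb E_{d-1}(1-u^2)=1-\tfrac1{d-1}\ge\tfrac23.
$$
Also $\int\kappa(v,w)^2d\mu(w)\le\mathbb E_d(1-u^2)^{-1}=c_d/c_{d-2}\le2$.

For part 2, projecting $z$ onto the subspace does not increase its norm. The probability is therefore at most that of $u\ge\cos\theta$ in dimension $d$, $d-1$ or $d-2$. Comparing densities, each of these is at most $\mathbb E_d[(1-u^2)^{-1}\mathbf 1_{u\ge\cos\theta}]$. Hölder's inequality with exponent $(d-3)/2$ bounds this by
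$$
c_d^{2/(d-3)}p^{1-2/(d-3)}\le2p^{1-2/(d-3)}. \qquad ∎
$$
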